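# Relative Completeness of the wHeyVL Infrastructure for Weighted Programming, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahrens, Rode, Schröer, and Katoen verify weighted programs through an intermediate language, wHeyVL, whose proof obligations are formulae of the assertion language wHeyLo. They prove this method sound. We ask whether it proves every true bound, given an oracle for wHeyLo.

We characterize the weight domains of their framework over which wHeyLo expresses all weakest (liberal) preweightings. Over these domains, Park induction and ω-invariants are relatively complete. Six of their seven domains qualify, and over those six every program has an exact loop-free encoding.

The seventh domain, formal languages over at least two letters, cannot be repaired by adding proof rules. No sound, effective calculus with wHeyLo proof obligations over this domain is complete for lower bounds on wp or for upper bounds on wlp. This holds even for regular specifications, and even if proofs may use uninterpreted constants that stand for arbitrary languages.

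We also determine exactly when the infrastructure is complete for finitely generated monoids of non-negative reals and for subsets of finitely generated groups. The answers involve weak Perron numbers and the Burnside problem. Finally, every domain of the framework embeds conservatively into a complete one.

## 1 Introduction

Since Cook [8], a program logic has been expected to prove every true specification, provided that valid assertions may be used for free. Such *relative completeness* theorems are known for expected values of probabilistic programs [5] and for probabilistic relational Hoare logic [17]. Outcome Logic has one for semiring-weighted programs with semantic assertions [21]. On the other hand, Hoare logic is incomplete for some assertion languages [20], and some programming languages have no complete Hoare logic at all [7]. Weighted programming [4] adds a parameter to this picture: for which *weights* can every true bound be proved?

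**Verifying Weighted Programs.** A weighted program multiplies weights along each execution and adds up the contributions of different executions. The weights may be costs, probabilities, clearance levels, or words. The transformers wp and wlp return the total weight, and a specification bounds it from above or below.

Ahrens et al. [1] verify such bounds with one infrastructure for many weight domains. The user annotates each loop with an invariant in wHeyLo. A proof rule, written as a loop-free wHeyVL statement, replaces the loop. What remains is the validity of some wHeyLo formulae.

**Missing Invariants.** Consider the following program, whose weights are words:

```
while (true) { {⊗a} ⊕ {⊗b} }
```

All its traces are infinite. This is an upper bound on wlp, for which [1] provides the ω-rule. Yet no wHeyLo formula is a suitable invariant (Example 4.3), although formulae may contain arbitrary languages as constants. Numerical weights show a similar effect. With the powers of 2 or of the golden ratio as scalars, every true bound is provable. With the powers of 3/2, some are not.

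**Goals of this Paper.** We want to know where the infrastructure is complete, whether better proof rules could close the gaps, and how else they can be closed. All results concern wHeyLo as defined in [1], without user-defined functions. They are relative to validity in wHeyLo and make no claim about the performance of solvers.

**Overview of Our Approach.** The positive results rest on one observation. If a single formula *lists* all weights that can arise in a computation, in any order, then Heyting implication and validation can pick out the right ones.

The impossibility result rests on a countable-model theorem for the language domain. It places satisfiability of wHeyLo in $\Sigma^1_1$, whereas two of the four kinds of bounds are $\Pi^1_1$-hard.

**Contributions.**

- We characterize the domains over which wHeyLo is expressive and prove relative completeness for them (Theorem 3.3). For six of the seven domains of [1], we give exact loop-free encodings of all programs (Theorem 3.5, Corollary 3.6).
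- For languages over at least two letters and specifications with regular constants, we determine which kinds of bounds admit a complete calculus with wHeyLo obligations. Exactly two of the four kinds do (Theorem 4.7).
- We prove completeness dichotomies for finitely generated monoids of non-negative reals and for finitely generated groups (Theorems 5.1 and 5.2).
- We show that every true bound, over any domain of the framework, has a proof over a countable power of that domain. The syntax and the proof rules stay unchanged (Theorem 6.1).

## 2 Weighted Programs, Assertions, and Proof Rules

We recall the setting of [1, 4].

### 2.1 Instances

A *module* over a monoid $M$ of *scalars* is a commutative monoid $(W,\oplus,0)$ on which $M$ acts by additive, zero-preserving maps $w\mapsto v\otimes w$. Its *natural order* is given by $w\sqsubseteq w'$ iff $w\oplus u=w'$ for some $u$. We call the module an *instance* if:

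- the natural order is a bi-Heyting algebra, with operations $\sqcap,\sqcup,\to,\leftarrow$ and bounds $\bot=0$ and $\top$;
- ascending ω-chains have suprema, descending ω-chains have infima, and the maps $w\mapsto w\oplus u$ and $w\mapsto v\otimes w$ preserve both.

All countable suprema and infima then exist. Moreover, $w\to w'=\top$ iff $w\sqsubseteq w'$, and $w\leftarrow w'=\bot$ iff $w'\sqsubseteq w$. The seven instances of [1] are the following.

| Instance | $W$ | $\oplus$ | Scalars |
|---|---|---|---|
| `trop` | $\mathbb N\cup\{\infty\}$ | min | $\mathbb N\cup\{\infty\}$, acting by addition |
| `nats` | $\mathbb N\cup\{\infty\}$ | + | $\mathbb N$, acting by multiplication |
| `prob` | $[0,\infty]$ | + | $[0,\infty)$, acting by multiplication |
| `bool`, `clear`, `why` | finite distributive lattices | join | $W$, acting by meet |
| `lang` | $2^{\Gamma^\infty}$ | union | $\Gamma^*$, acting by prefixing |

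Here $0\cdot\infty=0$, the alphabet $\Gamma$ is finite, and $\Gamma^\infty=\Gamma^*\cup\Gamma^\omega$.

### 2.2 Syntax and Semantics

Variables range over $\mathbb N$, and states $\sigma$ have finite support. Arithmetic expressions $E$ use addition, multiplication, and truncated subtraction. Guards $B$ are Boolean combinations of comparisons. Monoid expressions, wHeyLo formulae, and programs are given by

$$
\begin{aligned}
m &::= v \mid m\odot m \mid \langle B\rangle\cdot m \mid m^E\\
\varphi &::= w \mid {?}(B) \mid E\cdot\varphi \mid m\otimes\varphi \mid \varphi\star\varphi \mid \textstyle\inf_x\varphi \mid \sup_x\varphi \mid \triangle\varphi \mid \triangledown\varphi\\
C &::= x:=E \mid \otimes m \mid C;C \mid \{C\}\oplus\{C\} \mid \mathtt{if}\,(B)\,\{C\}\,\mathtt{else}\,\{C\} \mid \mathtt{while}\,(B)\,\{C\}
\end{aligned}
$$

where $v\in M$ and $w\in W$ are arbitrary constants and $\star\in\{\oplus,\sqcap,\sqcup,\to,\leftarrow\}$.

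The expression $\langle B\rangle\cdot m$ is $m$ if $B$ holds and the unit otherwise. The formula $?(B)$ is $\top$ if $B$ holds and $\bot$ otherwise, and $E\cdot\varphi$ is an $E$-fold sum. Validation $\triangle$ fixes $\top$ and sends everything else to $\bot$, and $\triangledown$ is its dual. We write $[B]\,\varphi$ for $?(B)\sqcap\varphi$. The *range* of a formula is the set of its values over all states. A formula is *valid* if its range is $\{\top\}$.

The transformer $\mathrm{wp}[C]$ acts on functions $f$ from states to $W$. It interprets assignment by substitution, $\otimes m$ by $m\otimes f$, sequencing by composition, branching by $\oplus$, and conditionals by case distinction. For a loop with guard $B$ and body $C'$, it is the least fixed point $\sup_k\Phi_f^k(\bot)$ of

$$\Phi_f(X)=[\neg B]\,f\oplus[B]\,\mathrm{wp}[C'](X).$$

The transformer wlp instead uses the greatest fixed point $\inf_k\Psi_f^k(\top)$, where $\Psi_f$ is formed with $\mathrm{wlp}[C']$.

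We write $\langle\cdot\rangle$ for Cantor's bijective coding of tuples, and $(s)_k$ for entry $k$ of the finite sequence coded by $s$. In programs, total computable tests and assignments abbreviate deterministic, terminating, unweighted subprograms. Formulae admit similar abbreviations.

**Lemma 2.1 (Arithmetic in wHeyLo).** *Let $R$ be a first-order statement over $\mathbb N$ whose atoms are guards or comparisons $\varphi\sqsubseteq\psi$ of formulae. There is a formula $?(R)$ that is $\top$ where $R$ holds and $\bot$ elsewhere. Formulae are closed under case distinction on such statements and under substitution of total computable functions.*

For $z\in\{\bot,\top\}$, define $T_n^z[C]$ like $\mathrm{wp}[C]$, except that each loop is interpreted as $\Phi_{f,n}^n(z)$. Here $\Phi_{f,n}$ is the characteristic function formed with $T_n^z[C']$.

**Lemma 2.2 (Truncation).** *We have $\mathrm{wp}[C](f)=\sup_nT_n^\bot[C](f)$. For loops, $\Phi_f^k(\bot)=\sup_n\Phi_{f,n}^k(\bot)$. The dual equations hold for wlp, with $z=\top$.*

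In particular, wp and wlp agree if the runs from each state have bounded length.

### 2.3 Proof Rules and Completeness

A *bound* consists of a program $C$, a pre $\rho$, and a post $\varphi$, where $\rho$ and $\varphi$ are formulae. It has one of four *kinds*, each served by a loop rule.

| Kind | Rule | Condition on the invariant |
|---|---|---|
| $\mathrm{wp}[C](\varphi)\sqsubseteq\rho$ | Park induction | $\Phi_\varphi(I)\sqsubseteq I$ |
| $\rho\sqsubseteq\mathrm{wlp}[C](\varphi)$ | Park induction | $I\sqsubseteq\Psi_\varphi(I)$ |
| $\rho\sqsubseteq\mathrm{wp}[C](\varphi)$ | ω-rule | $I(0)=\bot$ and $I(k+1)\sqsubseteq\Phi_\varphi(I(k))$ |
| $\mathrm{wlp}[C](\varphi)\sqsubseteq\rho$ | ω-rule | $I(0)=\top$ and $\Psi_\varphi(I(k))\sqsubseteq I(k+1)$ |

The loop-free language wHeyVL has a transformer vp from formulae to formulae. The statements `assert` $\psi$, `assume` $\psi$, `havoc` $x$, `cohavoc` $x$, and `validate` send $\varphi$ to $\psi\sqcap\varphi$, $\psi\to\varphi$, $\inf_x\varphi$, $\sup_x\varphi$, and $\triangle\varphi$, respectively.

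Programs are encoded in wHeyVL compositionally, and exactly except at loops [1, Section 5]. Let $\Theta_\varphi$ be the characteristic function of a loop formed with the vp of its encoded body, and let $\bar x$ be the variables that the loop modifies.

- The Park encoding for lower bounds sends $\varphi$ to $I\sqcap\inf_{\bar x}\triangle(I\to\Theta_\varphi(I))$.
- The ω-encoding for lower bounds sends $\varphi$ to $\sup_kI(k)$, for a fresh variable $k$. Its side conditions are those in the table, with $\Theta_\varphi$ in place of $\Phi_\varphi$.

The encodings for upper bounds are dual.

**Definition 2.3 (Relative Completeness).** An instance is *complete* if, for every true bound, wHeyLo invariants can be chosen for the loops such that all side conditions hold and the vp of the encoded program satisfies the bound.

An instance *interpolates* for a kind if every true bound $(C_1;C_2,\rho,\varphi)$ of that kind has a formula $\psi$ such that $(C_1,\rho,\psi)$ and $(C_2,\psi,\varphi)$ are true bounds of that kind. A proof by any sound compositional encoding supplies such a $\psi$, namely the vp of the encoding of $C_2$. A failure of interpolation therefore defeats every loop rule that is encoded in this way, including κ-induction.

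## 3 Expressiveness and Exact Encodings

An instance is *expressive for wp* if $\mathrm{wp}[C](\varphi)$ is equivalent to a formula for all $C$ and $\varphi$. Expressiveness for wlp is defined likewise.

### 3.1 Tame Instances

Fix a formula $\varphi$, scalars $\bar g=g_0,\dots,g_{r-1}$ with $r\ge1$, and a non-empty list $\bar x$ containing the free variables of $\varphi$. Let $\varphi(k)$ be the value of $\varphi$ when $\langle\bar x\rangle=k$. Define a sequence of weights by

$$
\begin{gathered}
\mathrm{val}(0)=\bot,\qquad \mathrm{val}(1)=\top,\qquad \mathrm{val}(3k+2)=\varphi(k),\\
\mathrm{val}(3\langle i,j\rangle+3)=\mathrm{val}(i)\oplus\mathrm{val}(j),\qquad
\mathrm{val}(3\langle i,j\rangle+4)=g_{i\bmod r}\otimes\mathrm{val}(j).
\end{gathered}\tag{1}
$$

We abbreviate these equations as $\mathrm{val}(t)=F_t(\mathrm{val})$. Each $F_t$ is ω-continuous and reads only entries with index below $t$.

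**Definition 3.1 (Tame Instance).** The *span* of $\varphi$ and $\bar g$ is the set of all $\mathrm{val}(t)$. Equivalently, it is the closure of $\bot$, $\top$, and the range of $\varphi$ under $\oplus$ and the scalars $\bar g$. An instance is *tame* if every span is contained in the range of some formula.

Tameness does not mention programs and requires nothing to be computable. The formula may list the span in any order, together with other weights. Programs enter through the next lemma.

**Lemma 3.2 (Symbolic Execution).** *Suppose that $\bar x$ contains the variables of $C$ and that $\bar g$ contains its scalar constants. From $C$ one can compute total computable functions $h^\bot$ and $h^\top$, independent of $\varphi$, with*

$$T_n^z[C](\varphi)(\sigma)=\mathrm{val}\big(h^z(n,\sigma(\bar x))\big).$$

*For loops, the same holds for $\Phi_{\varphi,n}^k(z)$, with $k$ as a further argument. If $\varphi$ has free variables outside $\bar x$, the equation holds with these as parameters of val.*

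**Theorem 3.3 (Expressiveness and Completeness).** *For every instance, the following are equivalent:*

1. *it is tame;*
2. *it is expressive for wp;*
3. *it is expressive for wlp.*

*Every tame instance is complete.*

To express $\mathrm{val}(t)$, a formula guesses where $\mathrm{val}(0),\dots,\mathrm{val}(t)$ occur in the given list and checks the equations (1) by validation. Appendix B has the details. We do not claim that every complete instance is tame, although this holds for both families in Section 5.

### 3.2 Exact Encodings of Loops

The loop encodings of [1] are approximations that depend on an invariant. Under a density assumption, one statement is exact for all posts at once.

**Definition 3.4 (Basis).** A *basis* is a formula $\beta$ such that every weight is the supremum of the values of $\beta$ below it.

**Theorem 3.5 (Exact Encodings).** *Suppose that an instance has a basis. From every program $C$ one can compute wHeyVL statements $S$ and $S'$ with*

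$$\mathrm{vp}[S](\varphi)\equiv\mathrm{wp}[C](\varphi)\qquad\text{and}\qquad\mathrm{vp}[S'](\varphi)\equiv\mathrm{wlp}[C](\varphi)$$

*for all formulae $\varphi$ that avoid three fresh auxiliary variables. In particular, the instance is tame and complete.*

**Corollary 3.6.** *The instances* `trop`, `nats`, `prob`, `bool`, `clear`, *and* `why` *have exact encodings and are complete.*

Indeed, the first three have the bases $1^x\otimes0$, $x\cdot1$, and $x\cdot((1/2)^y\otimes1)$, respectively. The elements of a finite instance can be listed by case distinction.

**Example 3.7.** The module $[0,\infty]^d$ over non-negative real matrices has a basis, given by the dyadic multiples of the unit vectors. Power series in finitely many commuting variables, with coefficients in $\mathbb N\cup\{\infty\}$ and monomials as scalars, have the integer multiples of monomials as a basis.

## 4 Formal Languages

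We now consider `lang` over an alphabet containing distinct letters $a$ and $b$. A language is *regular* if its finite words form a regular language and its infinite words form an ω-regular one. Regular languages are given by automata.

A *schema* is a formula whose constants are regular languages or placeholders $X_1,X_2,\dots$. It is *satisfiable* if some assignment of arbitrary languages to the placeholders makes it valid. Every formula is a schema together with an assignment. We write $U$ for the countable set of all finite and all ultimately periodic words.

### 4.1 Locality

Monoid expressions produce few words. Let

$$P_0=\Gamma\cup\{\varepsilon\},\qquad P_{d+1}=\{u^nv^k\mid u,v\in P_d,\ n,k\in\mathbb N\}.$$

These sets increase, and $P_dP_d\subseteq P_{d+1}$. By structural induction, all values of a given monoid expression lie in a single $P_d$.

**Lemma 4.1 (Bounded Prefixes).** *For every word $x\notin U$ and every $d$, the common prefixes of $x$ with words of $P_d$ have bounded length.*

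Fix a schema and an assignment. The *color* $c(x)$ of a word is the set of those constants and placeholders of the schema that contain it. The *$d$-type* of $x$ is

$$\mathrm{tp}_d(x)=\{(p,c(y))\mid x=py,\ p\in P_d\}.$$

By Lemma 4.1, words outside $U$ have finite types.

A schema can also be evaluated *over* a non-empty suffix-closed set $D\subseteq\Gamma^\infty$. To do so, we intersect constants with $D$, read $u\otimes L$ as $uL\cap D$, and take all other connectives in the Boolean algebra $2^D$.

**Lemma 4.2 (Locality).** *For every schema $\theta$ there is a $d$ such that the following hold for all assignments, subformulae $\psi$, and states $\sigma$.*

1. *Membership of a word in $\psi(\sigma)$ depends only on its $d$-type.*
2. *If a suffix-closed set $D$ realizes every $d$-type realized in $\Gamma^\infty$, then the value of $\psi$ over $D$ is $\psi(\sigma)\cap D$.*

**Example 4.3.** The loop $C$ from the introduction satisfies $\mathrm{wlp}[C](\bot)\sqsubseteq\Gamma^\omega$. A proof by the ω-rule needs a formula with $I(k)\supseteq\{a,b\}^k\Gamma^\infty$ and $\bigcap_kI(k)\subseteq\Gamma^\omega$. Choose $d$ for $I$ by Lemma 4.2.

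A cube-free word in $P_d$ has length at most $4^d$, by induction on $d$. Hence finite cube-free words realize only finitely many $d$-types. By Thue's theorem there are infinitely many such words over $\{a,b\}$ [14], so infinitely many share a type. Any one of them lies outside some $I(k)$, whereas those of length at least $k$ lie inside. This contradicts locality, so `lang` is neither complete nor tame.

### 4.2 Countable Models and an Exact Lowering

A *tail class* is an equivalence class of words under having a common suffix. Each tail class is countable, and $U$ is a union of tail classes.

**Theorem 4.4 (Countable Models).** *A schema is satisfiable iff it is satisfiable over some countable union of tail classes $D\supseteq U$. If a schema $\theta$ has no placeholders, then its value over $U$ is $\theta(\sigma)\cap U$, and it is valid iff it is valid over $U$.*

The difficult direction extends an assignment from $D$ to all words without creating a new type. We approximate each missing word by ultimately periodic words and take a limit of their colors.

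**Corollary 4.5.** *The set of satisfiable schemas is $\Sigma^1_1$. From a formula with regular constants, one can compute a sentence of first-order arithmetic that is true iff the formula is valid.*

Thus every verification condition over `lang` with regular constants can be lowered exactly to `bool`. The lowerings in [1] are only one-sided for several statements.

### 4.3 No Complete Calculus

Example 4.3 concerns one rule. We now allow any effective way of generating proof obligations. A bound is *regular* if all constants in its pre and post are regular.

**Definition 4.6 (Calculus).** A *calculus* is a recursively enumerable set of pairs consisting of a regular bound and a schema. It *proves* a bound if it pairs that bound with a satisfiable schema. It is *sound* if it proves only true bounds. It is *complete* for a kind if it proves every true regular bound of that kind.

This covers any algorithm that turns an annotated program into finitely many wHeyVL procedures and coprocedures over `lang`, since their verification conditions can be conjoined. The algorithm may add ghost variables, transform the program, and ignore compositionality. Annotations may contain arbitrary languages, even non-computable ones. The restriction is that the algorithm treats non-regular constants as names, so whatever it needs to know about them must appear in the proof obligation. All encodings of [1] have this form.

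**Theorem 4.7 (Limits of wHeyLo Calculi).** *Consider regular bounds over* `lang` *with at least two letters.*

1. *There is a sound calculus that is complete for upper bounds on wp and for lower bounds on wlp.*
2. *No sound calculus is complete for lower bounds on wp, and none is complete for upper bounds on wlp. Every sound calculus misses a true bound of each of the forms*

$$(a^*b)^\omega\sqsubseteq\mathrm{wp}[C](\top)\qquad\text{and}\qquad\mathrm{wlp}[C](\bot)\sqsubseteq\Gamma^*a^\omega .$$

The second form says that every infinite trace eventually consists only of the letter $a$. Both forms can express the well-foundedness of a computable tree. That property is not $\Sigma^1_1$, whereas provability is $\Sigma^1_1$ by Corollary 4.5.

## 5 Case Studies

We determine the boundary of completeness for two families of instances. In each family, either the rules of [1] suffice or no compositional encoding does.

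### 5.1 Real Weights

Over `lang`, wHeyLo cannot form long products. The next result shows that long sums are a separate obstacle, even when the scalars commute. A *weak Perron number* is a real algebraic integer $\lambda\ge1$ whose conjugates all have modulus at most $\lambda$.

**Theorem 5.1 (Real Weights).** *Let $M$ be a finitely generated submonoid of $([0,\infty),\cdot)$, acting on $([0,\infty],+)$. If $M$ meets the interval $(0,1)$, or if every non-zero element of $M$ is a weak Perron number, then the instance is tame and complete. Otherwise it fails to interpolate for each of the four kinds.*

For example, the monoids generated by $\sqrt2$ or by the golden ratio give complete instances. Those generated by $3/2$ or by $\pi$ do not, even though formulae may use all real constants.

Without a scalar in $(0,1)$, each finite value of a formula is a sum of boundedly many monomials. For weak Perron numbers, such sums cover every span. In the remaining cases, a second absolute value on $\mathbb R$ shows that they miss some sums of distinct powers of a suitable scalar.

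### 5.2 Group Weights

A group $G$ acts on $(2^G,\cup)$ by left translation. This instance is the analogue of `lang` for reversible actions.

**Theorem 5.2 (Group Weights).** *Let $G$ be a finitely generated group. If $G$ is finite or has an element of infinite order, then $2^G$ has a basis and is complete. Otherwise it fails to interpolate for each of the four kinds.*

The incomplete cases are exactly the counterexamples to the general Burnside problem, which exist by Golod [11]. In particular, the free group on two letters gives a complete instance, although `lang` over two letters is incomplete.

## 6 Ghost Weights

By Theorem 4.7, new rules cannot make `lang` complete. However, the infrastructure is parametric in the instance. A proof may therefore use more weights than the program does, much as it may use ghost variables.

For an instance $W$ over $M$, equip $W^{\mathbb N}$ with pointwise addition. Its scalars are the *row-finite matrices* over $M$, with composition as product. These are the maps $W^{\mathbb N}\to W^{\mathbb N}$ in which each output coordinate is a finite, possibly empty, sum of terms $v\otimes y_j$, where $v\in M$ and $y$ is the input.

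We identify $w\in W$ with a constant sequence and $v\in M$ with its coordinatewise action. Every program and formula over $W$ is then also one over $W^{\mathbb N}$.

**Theorem 6.1 (Completeness with Ghost Weights).** *For every instance $W$, the module $W^{\mathbb N}$ is a tame instance. A bound over $W$ is true iff it is true over $W^{\mathbb N}$. Hence every true bound over $W$ can be proved by the Park and ω-encodings, with wHeyLo invariants over $W^{\mathbb N}$.*

The extra coordinates hold the sequence (1), and the powers of one matrix fill it in.

For languages, this has a price. Apply the theorem to the program in Appendix C, with the tree index $e$ as a variable. We obtain one formula over the extension such that the set of $e$ for which it is valid is $\Pi^1_1$-complete. The lowering to arithmetic in Corollary 4.5 is therefore lost.

## 7 Related Work

The infrastructure and its soundness are due to Ahrens et al. [1], building on the semantics of Batz et al. [4]. The expressiveness of wHeyLo and the relative completeness of its encodings are not treated there.

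The closest positive result is that of Batz et al. [5], who use Gödel numbers and Dedekind cuts to prove a real-valued assertion language expressive for probabilistic programs. Expressiveness for wp over `prob` is essentially their result, and our bases generalize their use of the rationals. Theorem 3.3 covers every instance in both directions, and Theorem 3.5 is uniform in the post. The shape of its wp encoding, an angelic choice followed by a demonic one, comes from the refinement calculus [3]. The step from expressiveness to completeness is Cook's [8]. Already for Hoare logic, expressiveness is not necessary for completeness [6].

Wand [20] derives incompleteness from a missing intermediate assertion, as we do in Section 5. Clarke [7] excludes all sound and complete Hoare systems for certain procedure mechanisms by a complexity argument. The $\Pi^1_1$-hardness in Theorem 4.7 is the classical hardness of termination under fairness or countable nondeterminism [2, 12]. The new ingredient is Theorem 4.4, which keeps provability in $\Sigma^1_1$ although validity ranges over all infinite words and constants range over all languages. Its proof uses Büchi's observation that every non-empty ω-regular language contains an ultimately periodic word [18].

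The cone argument in the positive half of Theorem 5.1 follows Lind [13] and Thurston [19]. Finite generation of the additive monoid $\mathbb N[\lambda]$ is studied in [9] and related to weak Perron numbers in [10]. Our negative half has to exclude a more permissive representation, with arbitrary real constants and unbounded exponents. Infinite torsion groups have been used before to separate dynamic logics [16].

## 8 Conclusion

The language wHeyLo is expressive exactly over tame instances, and the Park and ω-encodings are complete there. These instances include six of the seven in [1]. Over the seventh, two of the four kinds of bounds admit no complete calculus with wHeyLo obligations. A countable power of the instance always restores completeness.

Future work includes characterizing the complete instances in general, and deciding when finitely many ghost coordinates suffice.

## A Proofs of Section 2: Weighted Programs, Assertions, and Proof Rules

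**Proof of Lemma 2.1.** A comparison $\varphi\sqsubseteq\psi$ is expressed by $\triangle(\varphi\to\psi)$. On $\{\bot,\top\}$, the operations $\sqcap$, $\sqcup$, $(\cdot)\to\bot$, $\inf_x$, and $\sup_x$ are the classical connectives and quantifiers. A case distinction is a join of formulae $?(R)\sqcap\varphi$. The graph of a computable function $h$ is arithmetical, so $\varphi(h(\bar x))$ is expressed by $\sup_y\big(?(y=h(\bar x))\sqcap\varphi(y)\big)$. ∎

**Proof of Lemma 2.2.** By induction on $C$, the maps $T_n^\bot[C]$ are ω-continuous and increase with $n$. For any increasing sequence of ω-continuous maps $H_n$ and any ascending chain $f_n$,

$$\sup_nH_n(f_n)=\sup_n\sup_kH_n(f_k)=(\sup_nH_n)(\sup_kf_k).$$

We prove the claim by induction on $C$. The displayed identity handles sequencing, and continuity of $\oplus$ handles branching and conditionals. Assignments and weighing are immediate.

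For a loop, the induction hypothesis gives $\Phi_f=\sup_n\Phi_{f,n}$. The identity then yields $\Phi_f^k(\bot)=\sup_n\Phi_{f,n}^k(\bot)$ by induction on $k$. The terms $\Phi_{f,n}^k(\bot)$ increase in both indices, so their supremum equals the supremum along $k=n$. The proof for wlp is dual. ∎

## B Proofs of Section 3: Expressiveness and Exact Encodings

**Proof of Lemma 3.2.** Unfold the definition of $T_n^z[C](\varphi)$ at $\sigma$, leaving $\oplus$, $\otimes$, and the final applications of $\varphi$ unevaluated. This terminates because every loop is cut off. Guards and assignments can be computed from $\sigma(\bar x)$, and each monoid expression becomes an explicit product of the $g_i$. Variables outside $\bar x$ do not change.

The result is a finite term over $\bot$, $\top$, the $\varphi(k)$, $\oplus$, and the maps $g_i\otimes(\cdot)$. Its index is read off from (1). The same procedure applies to $\Phi_{\varphi,n}^k(z)$. ∎

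**Proof of Theorem 3.3.**

*Tameness implies expressiveness.* Given $C$ and $\varphi$, let $\bar x$ contain the variables of both and let $\bar g$ contain the scalar constants of $C$. Let $\eta$ be a formula whose range contains the span. By coding tuples, we may assume that $\eta$ has one free variable. Put $w_k^s=\eta((s)_k)$ and

$$V(t)=\sup_s\Big({?}\big(\forall k\le t:\ w_k^s=F_k(w^s)\big)\sqcap w_t^s\Big).$$

This is a formula by Lemma 2.1, since $F_k(w^s)$ is a finite case distinction among formulae in $k$ and $s$. Some $s$ satisfies the condition, because each $\mathrm{val}(k)$ is a value of $\eta$. Every $s$ that satisfies it has $w_k^s=\mathrm{val}(k)$ for all $k\le t$, by induction on $k$. Hence $V(t)=\mathrm{val}(t)$, and Lemmas 2.2 and 3.2 give

$$\mathrm{wp}[C](\varphi)\equiv\sup_nV(h^\bot(n,\bar x)),\qquad\mathrm{wlp}[C](\varphi)\equiv\inf_nV(h^\top(n,\bar x)).$$

For a loop, the same lemmas express $\Phi_\varphi^k(\bot)$ and $\Psi_\varphi^k(\top)$ by formulae with a free variable $k$.

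*Expressiveness implies tameness.* Given $\varphi$ and $\bar g$, consider the program

```
while (t ≥ 3 and t mod 3 ≠ 2) {
    if (t = 3⟨i,j⟩+3)  { {t := i} ⊕ {t := j} }
    else               { ⊗ g_(i mod r); t := j }     // here t = 3⟨i,j⟩+4
}
```

where $i$ and $j$ are computed from $t$. Take the post that is $\top$ at $t=1$, $\varphi(k)$ at $t=3k+2$, and $\bot$ elsewhere. Each iteration decreases $t$. By induction on $t$, both wp and wlp equal $\mathrm{val}(t)$. A formula for either of them has the span as its range.

*Completeness.* Fix a kind. We show by induction on $C$ that, for every post $\varphi$, invariants can be chosen such that all side conditions hold and the vp of the encoding equals the exact wp or wlp.

For $C_1;C_2$, annotate $C_2$ for $\varphi$ and then $C_1$ for the resulting formula. The other constructs apart from loops are immediate.

For a loop under Park induction, let $I$ express its exact wp or wlp, and annotate the body for the post $I$. Then $\Theta_\varphi(I)\equiv I$, so the encoding evaluates to $I$.

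For a loop under the ω-rule, let $I(k)$ express the $k$-th Kleene iterate, and annotate the body for the post $I(k)$. The iterates form a chain, the side conditions hold with equality, and the encoding evaluates to the fixed point. ∎

**Proof of Theorem 3.5.** By coding tuples and finite sequences, we may assume that $\beta$ has one free variable and that its range contains $\bot$ and is closed under binary joins. Let $\bar x$ contain the variables of $C$, let $\bar g$ contain its scalar constants, and fix the values of all other free variables of $\varphi$.

A *$t$-labeling* is a sequence $w_0,\dots,w_t$ of values of $\beta$ with $w_k\sqsubseteq F_k(w)$ for all $k\le t$. We claim that

$$\mathrm{val}(t)=\sup\{w_t\mid w\text{ is a $t$-labeling}\}.\tag{2}$$

By monotonicity, every labeling has $w_k\sqsubseteq\mathrm{val}(k)$ for all $k\le t$. The labelings form a non-empty countable set that is closed under pointwise joins. So there is an ascending chain $w^0,w^1,\dots$ of labelings that eventually dominates each labeling. Put $v_k=\sup_nw_k^n$.

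Let $u\sqsubseteq F_k(w^n)$ be a value of $\beta$. Then $w_0^n,\dots,w_{k-1}^n,u,\bot,\dots,\bot$ is a labeling, so $u\sqsubseteq v_k$. Since $\beta$ is a basis, $F_k(w^n)\sqsubseteq v_k$. Continuity gives $F_k(v)\sqsubseteq v_k$, and induction on $k$ gives $\mathrm{val}(k)\sqsubseteq v_k$. This proves (2).

Write $w_k^s=\beta((s)_k)$. Let $L(s,t)$ state that $w_k^s\sqsubseteq F_k(w^s)$ for all $k\le t$ with $k\not\equiv2\pmod3$. This statement does not mention $\varphi$. With fresh variables $n,t,s$, let $S$ be

$$
\begin{aligned}
&\mathtt{cohavoc}\ n;\quad\mathtt{cohavoc}\ t,s;\\
&\mathtt{assert}\ {?}\big(t=h^\bot(n,\bar x)\wedge L(s,t)\big)\sqcap w_t^s;\\
&\mathtt{havoc}\ \bar x;\quad\mathtt{assume}\ {?}\big(3\langle\bar x\rangle+2\le t\big);\quad\mathtt{validate};\quad\mathtt{assume}\ w^s_{3\langle\bar x\rangle+2}.
\end{aligned}
$$

Applied to $\varphi$, the last line yields $\top$ if $w^s_{3k+2}\sqsubseteq\varphi(k)$ whenever $3k+2\le t$, and $\bot$ otherwise. These are exactly the conditions on a labeling that $L$ omits. By (2) and Lemmas 2.2 and 3.2,

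$$\mathrm{vp}[S](\varphi)=\sup_n\mathrm{val}(h^\bot(n,\bar x))=\mathrm{wp}[C](\varphi).$$

For $S'$, replace `cohavoc` $n$ by `havoc` $n$ and $h^\bot$ by $h^\top$. Since vp maps formulae to formulae, Theorem 3.3 gives the last claim. ∎

## C Proofs of Section 4: Formal Languages

**Proof of Lemma 4.1.** We use induction on $d$, for all $x\notin U$ at once. The case $d=0$ is clear. Assume the claim for $d$, and let $Q=\{u^n\mid u\in P_d,\ n\in\mathbb N\}$.

We first prove the claim for $Q$. Choose $\ell\ge1$ such that no word of $P_d$ shares its first $\ell$ letters with $x$. If $u^n$ shares its first $\ell$ letters with $x$, then $0<|u|<\ell$. There are finitely many such $u$, and each $u^\omega$ differs from $x$ at some position. This bounds the common prefixes of $x$ with words of $Q$.

Now let $ww'\in P_{d+1}$ with $w,w'\in Q$. If $w$ is not a prefix of $x$, the common prefix of $x$ and $ww'$ is that of $x$ and $w$. Otherwise $x=wx'$, where $w$ is one of finitely many words and $x'\notin U$. We then apply the claim for $Q$ to $x'$. ∎

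**Proof of Lemma 4.2.** (1) We use structural induction and note that a type determines all types with smaller $d$. Constants and placeholders are determined by the color of the word, which is part of its 0-type. The formulae $?(B)$, $\triangle\psi$, and $\triangledown\psi$ contain all words or none. The remaining connectives and quantifiers, apart from $m\otimes\psi$, act on each word separately.

For $m\otimes\psi$, choose $d$ such that the claim holds for $\psi$ and all values of $m$ lie in $P_d$. Let $x$ and $x'$ have the same $(d+1)$-type, and let $u$ be the value of $m$. Then $u$ is a prefix of both words or of neither. If $x=uy$ and $x'=uy'$, then $y$ and $y'$ have the same $d$-type, because $uP_d\subseteq P_{d+1}$. The claim follows.

(2) We again use structural induction. The case $m\otimes\psi$ holds because $D$ is suffix-closed. By (1), we have $\psi(\sigma)=\Gamma^\infty$ iff $D\subseteq\psi(\sigma)$, and $\psi(\sigma)=\emptyset$ iff $D\cap\psi(\sigma)=\emptyset$. This settles $\triangle$ and $\triangledown$. The other cases are immediate. ∎

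In the situation of (2), it follows that $\theta$ is valid iff it is valid over $D$.

**Proof of Theorem 4.4.** Choose $d$ for the schema $\theta$ by Lemma 4.2.

*From all words to a countable set.* Take an assignment that makes $\theta$ valid. The set $U$ is countable, and words outside $U$ have finite types. So only countably many $d$-types are realized. Let $D$ consist of $U$ and the tail classes of one representative of each type. By Lemma 4.2, $\theta$ is valid over $D$.

*From a countable set to all words.* Let $D\supseteq U$ be a union of tail classes, with an assignment of subsets of $D$ to the placeholders. We extend the assignment so that every word outside $D$ has the $d$-type of a word in $U$. Then $D$ realizes all types, and validity over $D$ implies validity by Lemma 4.2.

Let $\mathcal R$ be the closure of the regular constants of $\theta$ under left quotients by finite words. This is a finite set of regular languages. Fix a non-principal ultrafilter on $\mathbb N$, to which "almost all" refers.

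Let $K$ be a tail class disjoint from $D$. Pick $x\in K$, and let $x^{(n)}$ be $x$ without its first $n$ letters. The ω-regular languages form a Boolean algebra, and each non-empty one contains an ultimately periodic word [18]. So there is an infinite word $y_n\in U$ that belongs to exactly the same members of $\mathcal R$ as $x^{(n)}$.

Every $z\in K$ can be written as $z=q_n(z)\,x^{(n)}$ for all large $n$. The finite word $q_n(z)$ is unique because $z$ is not ultimately periodic, and its length tends to infinity with $n$. Put $z_n=q_n(z)\,y_n\in U$. For all sufficiently large $n$:

- (a) $z$ and $z_n$ belong to the same members of $\mathcal R$, by closure under quotients;
- (b) $z$ and $z_n$ agree on any given number of initial letters;
- (c) for any given factorization $z=pz'$ with $p$ finite, we have $z_n=pz'_n$, by uniqueness of $q_n$.

For each placeholder $X$, declare $z\in X$ iff $z_n\in X$ for almost all $n$. There are finitely many placeholders, so (a) gives $c(z)=c(z_n)$ for almost all $n$. This holds for every $z\in K$.

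By Lemma 4.1 and (b), the words $z$ and $z_n$ have the same finite set of prefixes in $P_d$ for all large $n$. For each such prefix $p$, write $z=pz'$. Then $z'\in K$, and for almost all $n$ we have $z_n=pz'_n$ and $c(z')=c(z'_n)$. Intersecting finitely many sets of the ultrafilter yields an $n$ with $\mathrm{tp}_d(z)=\mathrm{tp}_d(z_n)$. The type of a word depends only on colors within its own tail class, so all classes $K$ can be treated independently.

*No placeholders.* Taking $D=U$ in this construction shows that $U$ realizes all types. Lemma 4.2 gives the remaining claims. ∎

**Proof of Corollary 4.5.** One set of natural numbers can code a sequence of words $(z_i)_{i\in\mathbb N}$ together with a table that assigns a truth value to each triple of a subformula, a state, and an index $i$. By Theorem 4.4, $\theta$ is satisfiable iff such a code exists with the following properties.

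- The set $D=\{z_i\mid i\in\mathbb N\}$ contains $U$ and is closed under adding and removing a first letter.
- Equal words receive equal entries, and the entries for placeholders do not depend on the state.
- The table obeys the semantic clauses over $D$, and all entries for $\theta$ are true.

These properties are arithmetical in the code, uniformly in $\theta$. For the clauses concerning regular constants, use deterministic Muller automata, which can be computed by McNaughton's theorem [18]. Hence satisfiability is $\Sigma^1_1$.

Without placeholders, we evaluate over $U$. Words in $U$ have finite descriptions, from which prefixes, suffixes, and membership in regular languages can be computed. Structural induction therefore produces an arithmetical formula for the relation $x\in\theta(\sigma)$ on $U$. Its universal closure is the required sentence. ∎

**Proof of Theorem 4.7.** (1) By Lemmas 2.2 and 3.2, we have $\mathrm{wp}[C](\varphi)\sqsubseteq\rho$ iff

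$$\mathrm{val}(h^\bot(n,\sigma(\bar x)))\subseteq\rho(\sigma)\quad\text{for all }n,\sigma.$$

For fixed $n$ and $\sigma$, both sides are values of closed formulae with regular constants. By Theorem 4.4, the inclusion holds iff it holds for the words in $U$.

From $t$ one can compute a representation of $\mathrm{val}(t)$ as a finite union of sets $u\Gamma^\infty$ and $u\,\varphi(k)$. On $U$, membership in $\varphi(k)$ and in $\rho(\sigma)$ is arithmetical, by the preceding proof. So the bound is equivalent to an arithmetical sentence $R$ that can be computed from it. The calculus pairs the bound with $?(R)$. Lower bounds on wlp are treated in the same way, using $\rho(\sigma)\subseteq\mathrm{val}(h^\top(n,\sigma(\bar x)))$.

(2) There is a uniformly decidable sequence of trees $\mathcal T_e\subseteq\mathbb N^*$ for which

$$\mathrm{WF}=\{e\mid\mathcal T_e\text{ has no infinite branch}\}$$

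is $\Pi^1_1$-complete, and hence not $\Sigma^1_1$ [15, Chapter 16]. Let $C_e$ be

```
s := empty sequence;  k := 0;
while (s ∈ T_e) {
    { ⊗a; k := k+1 }  ⊕  { ⊗b; append k to s; k := 0 }
}
```

Each $x\in\{a,b\}^\omega$ selects a run, which emits the letters of $x$ until it terminates. For $x=a^{k_0}b\,a^{k_1}b\cdots$, this run is infinite iff $(k_0,k_1,\dots)$ is a branch of $\mathcal T_e$.

By Kleene iteration, $\mathrm{wp}[C_e](\top)$ is the union of the sets $u\Gamma^\infty$ over the traces $u$ of terminating runs. At the initial state, $\Psi_\bot^n(\top)$ is the union of the sets $u\Gamma^\infty$ over the traces $u$ of $n$ completed iterations. Hence $\mathrm{wlp}[C_e](\bot)$ is the set of words in $\{a,b\}^\omega$ whose run is infinite. Consequently,

$$e\in\mathrm{WF}\iff(a^*b)^\omega\sqsubseteq\mathrm{wp}[C_e](\top)\iff\mathrm{wlp}[C_e](\bot)\sqsubseteq\Gamma^*a^\omega .$$

Fix a sound calculus and one of these two forms. The set of $e$ for which the calculus proves the bound is $\Sigma^1_1$ by Corollary 4.5. By soundness it is a subset of WF, so it is a proper subset. ∎

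## D Proofs of Section 5: Case Studies

**Lemma D.1 (Short Sums).** *Let $M\subseteq\{0\}\cup[1,\infty)$ be a finitely generated monoid. For every formula $\psi$ there are a number $K$ and a finite set $Z\subseteq(0,\infty)$ such that each finite value of $\psi$ is a sum of at most $K$ terms $kmc$, with integers $k\ge1$, $m\in M\setminus\{0\}$, and $c\in Z$.*

*Proof.* Let $Z$ consist of the positive finite module constants of $\psi$, and use structural induction. Addition adds the numbers of terms, while $E\cdot\psi$ and $m\otimes\psi$ do not increase them. The lattice operations, implications, and validations return an argument, $0$, or $\infty$.

Below any real bound there are only finitely many elements of $M$, and hence only finitely many sums of the stated form. So a finite supremum or infimum of values is attained, which settles the quantifiers. ∎

**Proof of Theorem 5.1.** If $\mu\in M\cap(0,1)$, then $x\cdot(\mu^y\otimes1)$ is a basis and Theorem 3.5 applies. From now on, let $M\setminus\{0\}$ be generated by $g_1,\dots,g_q>1$.

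*The weak Perron case.* Let $\mathbb F=\mathbb Q(g_1,\dots,g_q)$, and let $\mathbb N[M]$ be the set of finite sums of elements of $M$. Every embedding $\tau:\mathbb F\to\mathbb C$ has $|\tau g_i|\le g_i$, so $|\tau x|\le x$ for all $x\in\mathbb N[M]$.

Extend the embeddings linearly to the real vector space $\mathbb F\otimes_{\mathbb Q}\mathbb R$, and let $\iota$ extend the inclusion $\mathbb F\subseteq\mathbb R$. Since $\max_\tau|\tau x|$ is a norm, the set

$$\{x\mid\iota x=1\text{ and }|\tau x|\le1\text{ for all }\tau\}$$

is compact. Take a large simplex around it in the hyperplane $\iota=1$. The set then lies in the interior of the cone spanned by a vector space basis $b_1,\dots,b_p$ with $\iota b_i>0$. This persists under small perturbations of the $b_i$. As $\mathbb F$ is dense, we may take $b_i\in\mathbb F$.

The elements of $\mathbb N[M]$ thus have non-negative rational coordinates in this basis. The coordinates have a common denominator, because $\mathbb Z[g_1,\dots,g_q]$ is a finitely generated abelian group. After rescaling, we obtain positive reals $b_i$ with $\mathbb N[M]\subseteq\sum_i\mathbb Nb_i$.

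By Lemma D.1, every span lies in $\{\infty\}\cup\sum_{c\in Z}\mathbb N[M]\,c$ for some finite $Z$. It therefore lies in the range of $y\cdot\infty\oplus\bigoplus_{i,c}x_{i,c}\cdot(b_ic)$. The instance is tame, and hence complete.

*The remaining case: choice of a scalar.* Let $\lambda_0\in M\setminus\{0\}$ not be a weak Perron number. There is an absolute value $\|\cdot\|$ on the field $\mathbb R$ with $\|\lambda_0\|>\lambda_0$:

- If $\lambda_0$ is transcendental or has a conjugate of larger modulus, some field automorphism $\tau$ of $\mathbb C$ has $|\tau\lambda_0|>\lambda_0$. Put $\|x\|=|\tau x|$.
- Otherwise $\lambda_0$ is algebraic but not an algebraic integer. Then some non-Archimedean absolute value on $\mathbb Q(\lambda_0)$ exceeds 1 at $\lambda_0$. Extend it to $\mathbb R$ and raise it to a large power.

It follows that $r=\max_i\log\|g_i\|/\log g_i>1$. Let $\lambda\ge3$ be a power of a generator that attains this maximum. Then

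$$\|\lambda\|=\lambda^r\ge3,\qquad\|m\|\le m^r\quad(m\in M),\qquad\|k\|\le k\quad(k\in\mathbb N).$$

*A bound that forces its interpolant.* Let

```
C1:  {i := 0} ⊕ {i := 1}
C2:  j := 0;  y := 0;
     while (y = 0 and j < n) { {y := 1} ⊕ {⊗λ; j := j+1} }
```

and let $\varphi=[j<n\wedge\mathrm{bit}_j(z)=i]\,1\oplus[j=0\wedge i=0]\,(\lambda-1)^{-1}$. For each $j\le n$, exactly one run of $C_2$ ends with that value of $j$, and its weight is $\lambda^j$. Both transformers of $C_2$ therefore send $\varphi$ to

$$f_i=\sum_{j<n,\ \mathrm{bit}_j(z)=i}\lambda^j\;+\;[i=0]\,(\lambda-1)^{-1}.$$

Both transformers of $C_1;C_2$ give $f_0+f_1=\lambda^n/(\lambda-1)$. So all four bounds with pre $\lambda^n\otimes(\lambda-1)^{-1}$ are true.

Let $\psi$ be an interpolant, with values $\psi_0$ and $\psi_1$ at $i=0$ and $i=1$. Then $\psi_i\ge f_i$ and $\psi_0+\psi_1\le f_0+f_1$, or all these inequalities are reversed. The $f_i$ are finite, so $\psi_1=f_1$. Hence the range of $\psi$ contains every number

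$$x_\epsilon=\sum_{j=1}^n\epsilon_j\lambda^{n-j}<\lambda^n\qquad(n\in\mathbb N,\ \epsilon\in\{0,1\}^n).$$

*Counting.* Apply Lemma D.1 to $\psi$, and fix for each $x_\epsilon$ a representation with at most $K$ terms $kmc$. Let $n$ be large. Implied constants below do not depend on $n$ or $\epsilon$.

Define the *depth* of a term as $\delta=n-\log_\lambda m$. From $kmc\le\lambda^n$ we get $k\le\lambda^\delta/c$, and therefore

$$\|kmc\|\le k\,m^r\|c\|=O\big(\lambda^{rn-(r-1)\delta}\big).\tag{3}$$

There are $O(n^q)$ possible values of $m$, so there are $O(n^q\lambda^D)$ possible terms of depth at most $D$. For $D\ge\sqrt n$, there are thus at most $\lambda^{2KD}$ sums of at most $K$ such terms.

Put $\gamma=(r-1)/(2r)$. Choose $A>1$ with $2^{\gamma A}\ge2\lambda^{2K}$, and let $D_l=A^l\sqrt n$. For each $\epsilon$, choose $l\in\{0,\dots,K\}$ such that no term of $x_\epsilon$ has depth in $(D_l,D_{l+1}]$. This is possible because there are $K+1$ disjoint intervals. The *head* of $\epsilon$ is the sum of its terms of depth at most $D_l$.

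Suppose that $\epsilon\ne\epsilon'$ have the same $l$ and the same head, and that they first differ at position $j$. The heads cancel in $x_\epsilon-x_{\epsilon'}$. So $\|\lambda\|\ge3$ and (3) give

$$\tfrac12\lambda^{r(n-j)}\le\|x_\epsilon-x_{\epsilon'}\|=O\big(\lambda^{rn-(r-1)D_{l+1}}\big).$$

Hence $j\ge2\gamma D_{l+1}-O(1)>\gamma D_{l+1}$. Since $\gamma D_{l+1}\le n$ for large $n$, at most $2^{n+1-\gamma D_{l+1}}$ strings share a given $l$ and head. Summing over $l$ and all heads yields

$$2^n\le\sum_{l=0}^K\lambda^{2KD_l}\,2^{n+1-\gamma AD_l}\le(K+1)\,2^{n+1-\sqrt n}.$$

This is false for large $n$, so no interpolant exists. ∎

**Proof of Theorem 5.2.** Finite instances have a basis. Suppose that $g\in G$ has infinite order. Choose representatives $x_0,x_1,\dots$ of the finitely or countably many right cosets of $\langle g\rangle$. Define the constants $X=\{x_j\}_j$ and $Y=\{g^jx_j\}_j$. Then

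$$X\cap(g^{-1})^jY=\{x_j\}$$

for every coset index $j$. So the range of the formula

$$\big(g^k\odot(g^{-1})^l\big)\otimes\big(X\sqcap((g^{-1})^j\otimes Y)\big)$$

contains every singleton. This formula is a basis.

Now let $G$ be an infinite torsion group. By structural induction, every monoid expression has finitely many values, because a finite subset of $G$ has finitely many powers. By a second induction, every formula has a finite range. For the quantifiers, note that a finite family of sets has only finitely many unions and intersections.

Effectively enumerate the words $w_0,w_1,\dots$ over the generators and their inverses. Let $C_1$ and $C_2$ be deterministic terminating programs that preserve $n$ and weigh by $w_n^{-1}$ and $w_n$, respectively, one letter at a time. All four bounds for $C_1;C_2$ with pre and post $\{1\}$ are true. At the final state of $C_1$, an interpolant must both contain $\{w_n\}$ and be contained in it. It would therefore have infinite range, which is impossible. ∎

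## E Proofs of Section 6: Ghost Weights

**Proof of Theorem 6.1.**

*The extension is an instance.* The natural order on $W^{\mathbb N}$ is pointwise, and so are its bi-Heyting operations and its limits of chains. Row-finite matrices contain the identity and, by distributivity, are closed under composition. They are additive and preserve zero. They preserve suprema and infima of ω-chains because each output coordinate is a finite sum.

*The extension is conservative.* The embedding of $W$ as constant sequences preserves and reflects the order. It commutes with the action of $M$, with countable suprema and infima, and with all connectives, including $\triangle$ and $\triangledown$. So it preserves the values of formulae. By Lemma 2.2, it also preserves wp and wlp.

*The extension is tame.* Put $W'=W^{\mathbb N}$, and take a formula $\varphi$ and scalars $\bar g$ over $W'$. Using the pairing function, view each $y\in W'$ as a sequence $(y_0,y_1,\dots)$ of *blocks* $y_t\in W'$. The following maps are row-finite matrices:

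$$
\begin{aligned}
\mathsf{in}(y)&=(y,\bot,\bot,\dots),&\qquad\mathsf R(y_0,y_1,\dots)&=(\bot,y_0,y_1,\dots),\\
\mathsf{out}(y_0,y_1,\dots)&=y_0,&\qquad\mathsf L(y_0,y_1,\dots)&=(y_1,y_2,\dots).
\end{aligned}
$$

Let $\mathsf A$ leave the blocks with indices $0$, $1$, and $3k+2$ unchanged, and replace every other block $t$ by $F_t(y_0,y_1,\dots)$. This map is row-finite because the $g_i$ are. The formula

$$\chi=(\mathsf R\otimes\mathsf{in}\otimes\top)\ \sqcup\ \sup_k\big(\mathsf R^{3k+2}\otimes\mathsf{in}\otimes\varphi(k)\big)$$

has $\mathrm{val}(t)$ in each block $t$ that $\mathsf A$ leaves unchanged. By induction on $t$, block $t$ of $\mathsf A^n\otimes\chi$ equals $\mathrm{val}(t)$ whenever $n\ge t$. Therefore

$$\mathsf{out}\otimes\mathsf L^t\otimes\mathsf A^t\otimes\chi=\mathrm{val}(t).$$

The left-hand side is a formula with free variable $t$ whose range is the span. So $W'$ is tame, and it is complete by Theorem 3.3. ∎
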